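# Decision-Theoretic Planning with Unknown Approximate Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction makes large Markov decision processes tractable by ignoring changes of state that have little effect on value. Ordinarily these changes must first be identified. We show that it is enough for them to be plentiful.

The planner is given a simulator that accepts any state, and an efficiently presented finite group that acts on the states with $m$ orbits. Suppose an unknown fraction $\mu$ of the group changes the optimal value of every state by at most $\delta/2$. These elements need not form a subgroup, have a short description, or preserve the dynamics. With discount factor $\beta$ and $H=1/(1-\beta)$, we compute values within $H\delta+\varepsilon$ of optimal, and a policy with loss at most $2\beta H^2\delta+\varepsilon$, at every state. The running time is polynomial in $1/\mu$, $m$, $H$, $1/\varepsilon$, the number of actions and the encoding length.

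The result extends to abstractions that vary from state to state. We also prove that no planner making polynomially many simulator calls can improve either bound by more than a constant factor, which depends on the degree of the polynomial.

## 1 Introduction

Markov decision processes (MDPs) are the standard model for decision-theoretic planning, but the number of states is exponential in the number of variables that describe a domain. Boutilier and Dearden [2] proposed to cope with this by abstraction. They extract a set of relevant atoms from the description of actions and utilities, cluster the states that agree on these atoms, and solve the smaller problem. The cost is governed by the number of clusters, and the loss by the span of utilities within a cluster. Among the problems they leave open are other representations of actions, nonuniform clusters, and abstractions that are only approximately Markov.

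Behind these problems lies a more basic one. Suppose a domain has a good abstraction, but nothing in its description reveals it. Can an agent still plan at a cost governed by the size of that abstraction?

We answer this question for a very general notion of irrelevance. To say that only $k$ atoms matter is to say that flipping the others is harmless. Thus a fraction $2^{-k}$ of all possible flips is harmless. We show that this fraction is all that is needed. The flips can be replaced by any efficiently presented finite group of transformations with few orbits, commutative or not. The harmless ones can be an arbitrary unknown subset of density $\mu$. Given a simulator that accepts any state, approximate planning then takes time polynomial in $1/\mu$.

The approach has several advantages. First, it makes no assumption about the dynamics, and the abstraction is never identified. Second, its guarantees hold at every state, including states that random sampling would never produce. Third, it covers abstractions that retain every variable. For instance, the value may be close to a Lipschitz function of a fixed number of unknown linear combinations of the variables, taken modulo an exponentially large integer. Finally, the error bounds coincide, up to $\varepsilon$, with those of Tsitsiklis and Van Roy [20] for value iteration on a partition that is *given* to the planner.

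Section 2 reviews MDPs and earlier work. Section 3 defines the transformations and clusters that we use. In Section 4 we construct a compression procedure that respects all sufficiently large clusters simultaneously, and we derive the planner from it (Theorem 7). Section 5 shows that the error bounds are optimal, up to constant factors, among planners that make polynomially many simulator calls.

## 2 Markov Decision Processes

An MDP has a finite set $W$ of states, a finite set $\mathcal A$ of actions, transition probabilities $Pr(w,a,v)$, rewards $R(w,a)\in[0,1]$, and a discount factor $0<\beta<1$. We write $H=1/(1-\beta)$. The Bellman operator is

$$(TF)(w)=\max_{a\in\mathcal A}\Big\{R(w,a)+\beta\sum_{v}Pr(w,a,v)F(v)\Big\}.$$

It preserves the set of functions $W\to[0,H]$ and satisfies $\|TF-TF'\|_\infty\le\beta\|F-F'\|_\infty$. Its fixed point is the optimal value function $V^*$. For a stationary, possibly randomized policy $\pi$, the operator $T_\pi$ averages over the action chosen by $\pi$ instead of maximizing. Its fixed point is the value $V_\pi$.

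The planner has access to a *simulator*. Given any pair $(w,a)$, the simulator returns $R(w,a)$ and an independent sample of the next state. Each call counts as one step. A probabilistic STRIPS description of the kind used in [2] provides such a simulator.

With no further structure, sparse sampling [11] plans in time independent of $|W|$ but exponential in $H$. Value iteration avoids this growth if each iterate can be compressed, and Gordon [7] showed that it remains stable when the compression does not expand the maximum norm. Averaging over a partition has this property. If $V^*$ has span at most $\delta$ on each block, aggregation gives value error $H\delta$ and policy loss $2\beta H^2\delta$ [20]. Known symmetries of an MDP are one source of partitions [16]. Linear features are an alternative, although their approximation error can be amplified by the square root of their number [14]. All of these guarantees concern a representation that is supplied in advance.

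Other methods look for the representation. Structured dynamic programming [3] builds value trees from a factored model, but the intermediate trees can be exponentially large. Efroni et al. [4] handle $k$ unknown relevant variables among $d$, with a computation that enumerates about $d^k$ subsets. Golowich, Moitra and Rohatgi [6] treat sparse linear MDPs, and obtain quasi-polynomial time when a latent state is decoded by a shallow decision tree. The last two works require only online interaction, which is weaker than our access. On the other hand, they assume structure in the dynamics, and their cost depends on an explicit list of candidate subsets or features. We know of no earlier polynomial guarantee that assumes only a dense, otherwise arbitrary set of approximate symmetries of $V^*$.

## 3 Representation of Irrelevance

We separate the changes that *could* be made to a state from the changes that are harmless. The planner knows the former and need not know the latter.

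### 3.1 Transformations

Let a finite group $G$ act on $W$. States and group elements are encoded by at most $n$ bits.

**Definition** The action is *efficiently presented* if we are given orbit representatives $w_1,\dots,w_m$, a set $S\subseteq G$ and an integer $\ell$, with $|S|$ and $\ell$ polynomial in $n$, and the following take time polynomial in $n$:

1. multiplying, inverting and uniformly sampling elements of $G$, and applying them to states;
2. writing a given element as a product of at most $\ell$ members of $S$;
3. finding, for a given state $w$, an index $j$ and an element $g$ with $w=gw_j$.

All of these operations except sampling are deterministic.

In a propositional domain, $G=\mathbb Z_2^n$ acts by flipping atoms, and $m=1$. For $d$ variables with $q$ values each, we can take $G=W=\mathbb Z_q^d$. The generators add a power of two to one variable, so $q$ may be exponentially large. For a permutation puzzle, $W=G$ is a permutation group, and a strong generating set supplies the factorizations [17]. The group need have no connection with the agent's actions.

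As a running example, consider a robot tending a machine with $d$ drums, each in one of $q$ angular positions. Its prospects depend mostly on the alignment of two hidden gear trains. Each alignment is an unknown integer combination of all $d$ angles. Every variable is relevant, and there are $q^{2d}$ candidate pairs of combinations.

### 3.2 Clusters and Spans

The *density* of $B\subseteq G$ is $|B|/|G|$.

**Definition** A *$\mu$-cluster at $w$* is a set

$$B^{-1}Bw=\{b^{-1}cw: b,c\in B\},$$

where $B\subseteq G$ has density at least $\mu$. The *span* of $F:W\to\mathbb R$ at density $\mu$ is

$$\delta_\mu(F)=\max_{w\in W}\ \min_{C}\ \max_{v\in C}|F(v)-F(w)|,$$

where $C$ ranges over the $\mu$-clusters at $w$. We write $\delta_\mu$ for $\delta_\mu(V^*)$.

Each state chooses its own cluster, and clusters may overlap. The span can only decrease as $\mu$ decreases, and it is zero at $\mu=1/|G|$. The next proposition gives three ways in which it can be small.

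**Proposition 1**

*(i) Suppose that for each $w$ there is a subgroup $B_w$ of index at most $1/\mu$ such that $V^*$ varies by at most $\delta$ on $B_ww$. Then $\delta_\mu\le\delta$.*

*(ii) Suppose that a fraction $\mu$ of the elements $b\in G$ satisfy $|V^*(bw)-V^*(w)|\le\delta/2$ for all $w$. Then $\delta_\mu\le\delta$.*

*(iii) Let $G=W=\mathbb Z_q^d$ and $\theta_1,\dots,\theta_k\in\mathbb Z_q^d$, and put $\psi(w)=(\theta_i\cdot w/q \bmod 1)_{i\le k}$. Suppose $\|V^*-\Theta\circ\psi\|_\infty\le\delta/2$, where $\Theta$ is $L$-Lipschitz for the maximum metric on $(\mathbb R/\mathbb Z)^k$. Then $\delta_\mu\le\delta+L/r$ for every positive integer $r$ and $\mu=r^{-k}$.*

**Proof** Part (i) holds because $B_w^{-1}B_w=B_w$.

For (ii), let $B$ be the set of elements described. It is closed under inversion, so the triangle inequality gives $|V^*(b^{-1}cw)-V^*(w)|\le\delta$ for $b,c\in B$.

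For (iii), divide the torus into $r^k$ boxes of side $1/r$. The preimage $B$ of some box under $\psi$ has density at least $r^{-k}$. Since $\psi$ is a homomorphism, $\psi(w-b+c)$ is within $1/r$ of $\psi(w)$ for $b,c\in B$. ∎

Part (i), with $\mu=2^{-k}$, includes $k$ relevant atoms, even when the choice of atoms depends on the state. Our example falls under (iii) with $k=2$. If $q$ is a large prime, $\mathbb Z_q^d$ has no proper subgroup of index less than $q$. The example therefore needs sets $B$ that are not subgroups.

## 4 Generating an Abstract Value Function

Suppose we can estimate a function $f$ at any state, for example by a sampled Bellman backup. We want a short program $h$, making no further calls to $f$, such that $h(w)$ lies approximately within the range of $f$ on *every* $\mu$-cluster at $w$. Such a program behaves like an average over the best cluster, whichever that is.

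There are two steps. We first construct a sketch that is accurate on average against a suitable family of tests. This is not enough for planning, because the dynamics may lead directly to the few states where the sketch is wrong. We then use a semidefinite program to read the sketch reliably at every state.

Both steps have precedents. The outer loop of the sketch is the weak regularity argument of Frieze and Kannan [5], in the bounded form of [19]. On $\mathbb Z_2^n$, its inner step could use the Fourier algorithm of [13]. For general groups we instead combine column sampling [22] with products of estimated matrices, as in spectral learning [10]. The use of fourth powers of singular values is familiar from the study of quasirandom groups [8]. The second step is a form of local correction, which Alon and Weinstein [1] studied for Boolean functions of few variables. Its key inequality is a variant of the relation between the Lovász theta function of a graph and that of its complement [15].

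A *sampler* for $u:G\to[-1,1]$ returns, on input $x$, an independent random number in $[-1,1]$ with mean $u(x)$. If $u$ takes values in $[0,1]$, we require the same of its samples. Estimates are rounded to the accuracy needed, so all numbers have polynomial length. Besides Hoeffding's inequality we use the bounded differences inequality [12]: if each of $N$ independent inputs can change a function by at most $2/N$, the function exceeds its mean by $t$ with probability at most $e^{-Nt^2/2}$.

### 4.1 The Sketch

Give real functions on $G$ the inner product $\langle f,f'\rangle=\mathbb E_y f(y)f'(y)$, with norm $\|\cdot\|_2$. Expectations over group elements are uniform, and $\|\cdot\|$ denotes the operator norm. For $u:G\to[-1,1]$, put $u_x(y)=u(xy)$ and define

$$K_uf=\mathbb E_x\,f(x)u_x .$$

This operator has kernel $u(xy)$, so its Hilbert–Schmidt norm is $\|u\|_2\le1$. Let $\sigma_i\le 1$ be its singular values. Define

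$$\mathcal E(u)=\sum_i\sigma_i^4=\mathbb E_{x,x',y,y'}\,u(xy)u(x'y)u(xy')u(x'y'),$$

$$u^\sharp(g)=\mathbb E_{x,y}\,u(gy)u(xy)u(x).$$

The kernel of $K_uK_u^*K_u$ at $(g,z)$ is $\mathbb E_{x,y}\,u(gy)u(xy)u(xz)$. Substituting $zy$ for $y$ and $xz^{-1}$ for $x$ shows that this equals $u^\sharp(gz)$. Hence $K_{u^\sharp}=K_uK_u^*K_u$, and

$$\|u-u^\sharp\|_2^2=\sum_i(\sigma_i-\sigma_i^3)^2\le\|u\|_2^2-\mathcal E(u). \tag{1}$$

The function $u$ may have no short description, but $u^\sharp$ always has a short approximate one.

**Lemma 2** *Given a sampler for $u:G\to[-1,1]$ and $\zeta,\rho\in(0,1)$, we can construct a deterministic program $\tilde u$ such that $\|\tilde u-u^\sharp\|_\infty\le\zeta$ with probability at least $1-\rho$. The program does not call the sampler. Construction and evaluation take time polynomial in $n$, $1/\zeta$ and $\log(1/\rho)$.*

**Proof** Write $K=K_u$ and $v=Ku$. The operators $(\lambda_gf)(y)=f(g^{-1}y)$ are orthogonal and satisfy $\lambda_g\lambda_{g'}=\lambda_{gg'}$. Changes of variable give

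$$u^\sharp(g)=\langle u,\lambda_gv\rangle,\qquad \lambda_gv=K\big(x\mapsto u(xg)\big). \tag{2}$$

*A common approximation for all translates of $v$.* Put $\tau=(\zeta/(2\ell+2))^2$. Draw $x_1,\dots,x_N$ uniformly from $G$, where $N$ is a perfect square. Define $\Phi:\mathbb R^N\to L^2(G)$ by $\Phi e_i=u_{x_i}/\sqrt N$, and let $\Sigma=\Phi\Phi^*$.

The operator $\Sigma$ is an average of $N$ independent rank-one operators. Each has Hilbert–Schmidt norm at most 1 and mean $KK^*$. The expected Hilbert–Schmidt norm of $\Sigma-KK^*$ is therefore at most $N^{-1/2}$. By bounded differences, $N=O(\tau^{-2}\log(2/\rho))$ ensures $\|\Sigma-KK^*\|\le\tau/2$ with probability at least $1-\rho/2$.

Let $\Pi=\Sigma(\Sigma+\tau I)^{-1}$. Both $\Pi$ and $I-\Pi$ have norm at most 1. Since $\tau^2t/(t+\tau)^2\le\tau/4$ for $t\ge0$,

$$\|(I-\Pi)K\|^2\le\|(I-\Pi)\Sigma(I-\Pi)\|+\tau/2\le\tau .$$

By (2), $\|(I-\Pi)\lambda_gv\|_2\le\sqrt\tau$ for every $g\in G$.

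*A matrix product.* Factor $g=s_1\cdots s_t$ with $s_i\in S$ and $t\le\ell$. Starting from $v$, apply $\lambda_{s_t},\dots,\lambda_{s_1}$ in turn. Now repeat the computation, applying $\Pi$ at the start and after each step. Every exact intermediate vector is a translate of $v$, and every operator has norm at most 1. Each application of $\Pi$ thus adds at most $\sqrt\tau$ to the error, and

$$\big|u^\sharp(g)-\langle u,\Pi\lambda_{s_1}\Pi\cdots\lambda_{s_t}\Pi v\rangle\big|\le(\ell+1)\sqrt\tau=\zeta/2 .$$

Put $\Gamma=\Phi^*\Phi$, $\Gamma_s=\Phi^*\lambda_s\Phi$ and $Z=(\Gamma+\tau I)^{-1}$. Then $\Pi=\Phi Z\Phi^*$, so the inner product equals

$$(\Phi^*u)^{\mathsf T}\,Z\,\Gamma_{s_1}Z\cdots\Gamma_{s_t}Z\,(\Phi^*v). \tag{3}$$

*Estimation.* Up to normalization, each entry of $\Gamma$, $\Gamma_s$, $\Phi^*u$ and $\Phi^*v$ is the expectation of a product of two or three values of $u$. Let $\kappa=\zeta/(8(2\ell+3))$. With polynomially many independent samples, we can estimate all these matrices and vectors, for all $s\in S$, to within $\kappa\tau$ in norm. The failure probability is at most $\rho/2$. The program $\tilde u$ stores the estimates and evaluates (3) with them.

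To bound the resulting error, note that $\|\Phi Z^{1/2}\|\le1$. Regroup (3) into the end vectors $Z^{1/2}\Phi^*u$ and $Z^{1/2}\Phi^*v$, the matrices $Z^{1/2}\Gamma_{s_i}Z^{1/2}$, and $t+1$ copies of $Z^{-1/2}ZZ^{-1/2}=I$. These are at most $2\ell+3$ factors, each of norm at most 1.

Keep the exact matrices $Z^{\pm1/2}$ in this regrouping and substitute the estimates elsewhere. Since $\|Z\|\le1/\tau$, each factor of the first two kinds changes by at most $\kappa$. Each identity becomes $(I+E)^{-1}$ with $\|E\|\le\kappa$, and so changes by at most $2\kappa$. The product changes by at most $(1+2\kappa)^{2\ell+3}-1\le\zeta/2$. ∎

**Lemma 3** *Given a sampler for $f:G\to[0,1]$ and $\eta,\rho\in(0,1)$, we can construct a deterministic program $p:G\to[0,1]$ such that $\|K_{f-p}\|\le\eta$ with probability at least $1-\rho$. The program does not call the sampler. Construction and evaluation take time polynomial in $n$, $1/\eta$ and $\log(1/\rho)$.*

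**Proof** Start with $p=0$. In each round we have a sampler for $u=f-p$, and we estimate $\mathcal E(u)$ to within $\eta^4/4$. If the estimate is at most $3\eta^4/4$, we stop. In that case $\|K_u\|^4\le\mathcal E(u)\le\eta^4$.

Otherwise $\mathcal E(u)\ge\eta^4/2$. Apply Lemma 2 with $\zeta=\eta^4/12$, and replace $p$ by $p+\tilde u$ clipped to $[0,1]$. Clipping cannot increase the distance to $f$. By (1), the new squared distance is at most

$$(\|u-u^\sharp\|_2+\zeta)^2\le\|u\|_2^2-\mathcal E(u)+3\zeta\le\|u\|_2^2-\eta^4/4 .$$

There are therefore at most $4/\eta^4$ updates. We impose this limit and divide the failure probability among the rounds. The final program evaluates each stored $\tilde u$ once. ∎

### 4.2 Reading the Sketch

We may assume $\mu\le1/2$, since decreasing $\mu$ only enlarges the family of clusters. For an integer $N$, let $J$ be the $N\times N$ matrix of ones, and let

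$$\mathcal X=\{X=X^{\mathsf T}:\ 0\le X_{ij}\le1,\ \ X-\mu J\text{ is positive semidefinite}\}.$$

For any matrix $P\in[0,1]^{N\times N}$, define

$$\mathrm{val}(P)=\min_{X\in\mathcal X}\ N^{-2}\sum_{i,j}X_{ij}P_{ij}.$$

The set $\mathcal X$ is convex and bounded, has a polynomial-time separation procedure, and contains the Frobenius ball of symmetric matrices of radius $\mu/2$ about $\mu J+I/4$. A linear function can be minimized over such a set, to any given additive accuracy, in deterministic polynomial time [9].

**Lemma 4** $\mathrm{val}(P)+\mathrm{val}(J-P)\ge\mu^2$.

**Proof** Let $X,Y\in\mathcal X$. Their entries lie in $[0,1]$, so

$$X_{ij}P_{ij}+Y_{ij}(1-P_{ij})\ge X_{ij}Y_{ij}.$$

The trace inner product of two positive semidefinite matrices is nonnegative. Hence $\operatorname{tr}(XY)\ge\mu\operatorname{tr}(XJ)\ge\mu^2\operatorname{tr}(J^2)=\mu^2N^2$. ∎

Intuitively, a cluster on which the sketch is small will make $\mathrm{val}(P)$ small, and a cluster on which it is large will make $\mathrm{val}(J-P)$ small. The lemma says that these cannot both happen. We can therefore tell the two cases apart without finding a cluster.

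Fix $\eta=\mu^2/16$. Given $f:G\to[0,1]$, call $g\in G$ *low* if $f\le\eta$ on $B^{-1}Bg$ for some $B$ of density at least $\mu$. Call $g$ *high* if $f\ge1-\eta$ on such a set.

**Lemma 5** *Given a sampler for $f:G\to[0,1]$, we can construct a deterministic program that, with probability at least $1-\rho$, returns 0 on every low element and 1 on every high element. The program does not call the sampler. Construction and evaluation take time polynomial in $n$, $1/\mu$ and $\log(1/\rho)$.*

**Proof** Construct $p$ by Lemma 3, with failure probability $\rho/2$, and assume $\|K_{f-p}\|\le\eta$. Draw and store independent uniform elements $c_1,\dots,c_N$. On input $g$, the program forms

$$P_{ij}=p(c_i^{-1}c_jg)$$

and computes $\mathrm{val}(P)$ to within $\mu^2/8$. It returns 0 if the result is at most $\mu^2/2$, and 1 otherwise.

Let $g$ be low, and fix a witness $B$ of density $\nu\ge\mu$. Define

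$$\phi(c)=\nu^{-1}\,\mathbb E_x\,1_B(x)1_B(xc).$$

This function takes values in $[0,1]$ and vanishes outside $B^{-1}B$. Thus $\mathbb E_c\,\phi(c)f(cg)\le\eta$. Moreover,

$$\big|\mathbb E_c\,\phi(c)(f-p)(cg)\big|=\nu^{-1}\big|\langle K_{f-p}1_{B^{-1}},1_{Bg}\rangle\big|\le\eta,$$

because both indicators have norm $\sqrt\nu$. It follows that

$$\mathbb E_c\,\phi(c)p(cg)\le2\eta. \tag{4}$$

Now consider the matrix

$$X_{ij}=\phi(c_i^{-1}c_j)=\nu^{-1}\,\mathbb E_x\,1_B(xc_i)1_B(xc_j).$$

The matrix $X-\nu J$ is $\nu^{-1}$ times the covariance matrix of the variables $1_B(xc_i)$. Hence $X\in\mathcal X$, whatever the choice of the $c_i$.

For $i\ne j$, the element $c_i^{-1}c_j$ is uniform. By (4), the quantity $N^{-2}\sum X_{ij}P_{ij}$ has expectation at most $2\eta+1/N$. Changing one $c_i$ changes it by at most $2/N$. If $N\ge1/\eta$, then

$$\mathrm{val}(P)\le4\eta=\mu^2/4$$

except with probability $e^{-N\eta^2/2}$. The program then returns 0.

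If $g$ is high, the same argument applied to $1-f$ and $1-p$ gives $\mathrm{val}(J-P)\le\mu^2/4$. By Lemma 4, $\mathrm{val}(P)\ge3\mu^2/4$, and the program returns 1.

Only one witness is needed for each low or high element, and $|G|\le2^n$. A union bound shows that $N=O(\eta^{-2}(n+\log(2/\rho)))$ suffices. ∎

Applying the lemma at a sequence of thresholds gives the compression we want.

**Theorem 6** *Let $G$ have an efficiently presented action on $W$ with $m$ orbits, and let $f:W\to[0,H]$. Suppose each call to an estimator at $w$ independently returns a number within $\xi$ of $f(w)$, with probability at least $1-\eta$. We can construct a deterministic program $h:W\to[0,H]$ such that, with probability at least $1-\rho$,*

$$\min_Cf-2\xi\le h(w)\le\max_Cf+\xi \tag{5}$$

*for every state $w$ and every $\mu$-cluster $C$ at $w$. Consequently, for all $F:W\to\mathbb R$ simultaneously,*

$$\|h-F\|_\infty\le\|f-F\|_\infty+\delta_\mu(F)+2\xi. \tag{6}$$

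*The program does not call the estimator. Construction, counting each call as one step, and evaluation take time polynomial in $n$, $m$, $H/\xi$, $1/\mu$ and $\log(1/\rho)$.*

**Proof** Consider the thresholds $t\in\{\xi,2\xi,\dots\}$ with $t\le H$. For each $t$ and each representative $w_j$, let $f_{j,t}(g)$ be the probability that the estimate at $gw_j$ is at least $t$. One call to the estimator provides a sample of $f_{j,t}$. Apply Lemma 5 to each of these functions, dividing the failure probability among them.

To evaluate $h(w)$, find $j$ and $g$ with $w=gw_j$. Return $\xi$ times the number of thresholds whose program for orbit $j$ returns 1 at $g$.

Let $C=B^{-1}Bw$. If $t\le\min_Cf-\xi$, then $g$ is high for $f_{j,t}$. If $t>\max_Cf+\xi$, then $g$ is low. Counting thresholds gives (5).

For (6), choose a cluster at $w$ on which $F$ is within $\delta_\mu(F)$ of $F(w)$. On that cluster, $f$ is within $\|f-F\|_\infty+\delta_\mu(F)$ of $F(w)$. Now apply (5). ∎

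The essential point in (6) is that $\|f-F\|_\infty$ has coefficient 1. A larger constant would be compounded at every step of value iteration.

### 4.3 The Resulting Policies and their Properties

The planner starts with $V_0=0$ and lets $V_{i+1}$ be the compression of $TV_i$. At execution time it acts greedily with respect to the last iterate.

**Theorem 7** *There is a randomized planner with the following guarantee. It is given a simulator for an arbitrary MDP, an efficiently presented group action with $m$ orbits, a density $\mu\in(0,1]$, and $\varepsilon,\rho\in(0,1)$. It returns a program $\hat V$ and a stationary randomized policy $\pi$. With probability at least $1-\rho$,*

$$\|\hat V-V^*\|_\infty\le H\delta_\mu+\varepsilon,\qquad \|V^*-V_\pi\|_\infty\le2\beta H^2\delta_\mu+\varepsilon .$$

*On the same event, every $F:W\to[0,H]$ satisfies*

$$\|\hat V-F\|_\infty\le H\big(\delta_\mu(F)+\|TF-F\|_\infty\big)+\varepsilon. \tag{7}$$

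*Planning, evaluating $\hat V$, and choosing an action (which uses the simulator) each take time polynomial in $n$, $m$, $|\mathcal A|$, $H$, $1/\mu$, $1/\varepsilon$ and $\log(1/\rho)$.*

**Proof** Put $\varepsilon_0=\varepsilon/(4H)$, $\xi=\varepsilon_0/(4H)$ and $t=\lceil H\ln(2H/\varepsilon_0)\rceil$.

Given $V_i$, we estimate $(TV_i)(w)$ by sampling successors for each action and evaluating $V_i$ on them. By Hoeffding's inequality, $O(H^2\xi^{-2}\log(2|\mathcal A|/\eta))$ samples per action give the estimator required by Theorem 6. Let $V_{i+1}$ be the resulting program, built with failure probability $\rho/t$, and let $\hat V=V_t$.

The program $V_{i+1}$ does not call $V_i$. A single polynomial therefore bounds the evaluation time of all the iterates, and the total time is polynomial.

Suppose all the compressions succeed. By (6), for every $F:W\to[0,H]$,

$$\|V_{i+1}-F\|_\infty\le\beta\|V_i-F\|_\infty+\|TF-F\|_\infty+\delta_\mu(F)+2\xi .$$

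We have $\|V_0-F\|_\infty\le H$ and $\beta^tH+2H\xi\le\varepsilon_0$. Iterating gives (7) with $\varepsilon_0$ in place of $\varepsilon$. Taking $F=V^*$ shows that $e=\|\hat V-V^*\|_\infty$ is at most $H\delta_\mu+\varepsilon_0$.

At a state $w$, the policy estimates $R(w,a)+\beta\sum_vPr(w,a,v)\hat V(v)$ for each action by fresh sampling, and chooses the largest estimate. Polynomially many samples make its expected shortfall at most $\xi'=\varepsilon/(2H)$. That is, $T_\pi\hat V\ge T\hat V-\xi'$. As in [18],

$$V^*=TV^*\le T\hat V+\beta e\le T_\pi\hat V+\xi'+\beta e\le T_\pi V^*+\xi'+2\beta e .$$

Iterating $T_\pi$ gives

$$0\le V^*-V_\pi\le H(2\beta e+\xi')\le2\beta H^2\delta_\mu+\varepsilon. \qquad ∎$$

The theorem holds for every MDP and every $\mu$, so $\mu$ sets the trade-off between time and quality. An agent with an uncertain deadline can run the planner for $\mu=1/2,1/4,\dots$. The error bounds never worsen along this sequence.

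**Corollary 8** *With a simulator, value error $H\delta+\varepsilon$ and policy loss $2\beta H^2\delta+\varepsilon$ are achievable with probability $1-\rho$ in each of the following cases.*

*(i) An unknown fraction $\mu$ of an efficiently presented group changes $V^*$ by at most $\delta/2$ at every state. The time is that of Theorem 7.*

*(ii) $W=\mathbb Z_q^d$, and $V^*$ is within $\delta/2$ of an $L$-Lipschitz function of $k$ unknown linear forms, as in Proposition 1(iii), with $k$ and $L$ given. The time is polynomial in $d$, $\log q$, $|\mathcal A|$, $H$, $1/\varepsilon$, $\log(1/\rho)$ and $(2+LH/\varepsilon)^k$.*

**Proof** Combine Proposition 1 with Theorem 7. For (ii), take $r=1+\lfloor4LH^2/\varepsilon\rfloor$ and run the planner with $\mu=r^{-k}$ and accuracy $\varepsilon/2$. ∎

In our example, the robot plans in time polynomial in the number of drums and in $\log q$. It never determines the two gear trains.

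We can also compare (7) with [2]. Suppose their construction would retain $k$ atoms and have utility span $\delta_R$. Their optimal abstract value function $F$ satisfies $\delta_\mu(F)=0$ for $\mu=2^{-k}$, and $\|TF-F\|_\infty\le\delta_R/2$. Hence $\hat V$ is within $H\delta_R/2+\varepsilon$ of $F$, and within $H\delta_R+\varepsilon$ of $V^*$. The resulting bound on policy loss is $2\beta H^2\delta_R+\varepsilon$. When such an exactly Markov abstraction is known, their bound of $\beta H\delta_R$ is better.

## 5 Limits of Planning with Unknown Abstractions

For a given partition, Van Roy [21] showed that suitably weighted aggregation can remove a factor of $H$ from an averaged measure of loss. One might hope for a similar improvement of Theorem 7. We show that none is possible, even for deterministic propositional domains with a single set of relevant atoms. In this section $G$ is the group of flips.

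**Theorem 9** *Let $r,D\ge2$ be powers of two, let $H\ge2r$ and $0<\delta\le r/H$, and put $k=r+\log_2r$. Consider deterministic MDPs with $D$ actions, at most $2rD$ atoms and a given start state $w_0$, in which some $k$ atoms determine $V^*$ up to a span of $\delta$. In particular, $\delta_\mu\le\delta$ for $\mu=2^{-k}$.*

*(i) No planner making at most $D^r/4$ simulator calls can estimate $V^*(w_0)$ with error less than $H\delta/(8r)$, with probability $2/3$, on all such MDPs.*

*(ii) Suppose a planner makes at most $Q$ calls in advance and at most $Q$ at each step, where $Q+1\le D^r/(4H^2)$. On some such MDP, its expected loss from $w_0$ is at least $H^2\delta/(16r^2)$.*

**Proof** We use a *lock* with password $\theta=(\theta_0,\dots,\theta_{r-1})\in[D]^r$. Its state consists of a position $i\in\{0,\dots,r-1\}$ and a register $y\in[D]^r$, both written in binary. Action $a$ sets $y_i=a$ and increments $i$ modulo $r$. A prize is paid when $i=r-1$ and the updated register equals $\theta$.

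With unit prize, the optimal value at position 0 is

$$U=\frac{\beta^{r-1}}{1-\beta^r},\qquad\text{and}\qquad 1\le\frac H{2r}\le U\le\frac Hr .$$

The bounds follow from $\beta^{r-1}\ge1/2$ and $r\beta^{r-1}/H\le1-\beta^r\le r/H$. At position $i$ the value is $\beta^{r-i}U$, plus $\beta^{r-1-i}$ if the first $i$ symbols are correct. This is always within 1 of $U$. Put $\kappa=\delta/2$.

*(i)* Take the locks with prize $\kappa$, together with the lock that never pays, and start at position 0. In each of them $V^*$ has span at most $\delta$ over the whole state space. The start value is $\kappa U$ or 0.

Any one call has a nonzero reward for at most one password. For uniform $\theta$, the planner's run therefore coincides with its run on the nonpaying lock with probability at least $3/4$. Note that $\kappa U/2\ge H\delta/(8r)$. A planner that succeeds on the nonpaying lock outputs less than $\kappa U/2$ with probability at least $2/3$. For some $\theta$ it then does so with probability at least $5/12$, and so fails with probability greater than $1/3$.

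*(ii)* To the state of the lock, add a counter $j\in\{0,\dots,r-1\}$ and an $r\times D$ array $x$ of atoms. There are now $rD+r\log_2D+2\log_2r\le2rD$ atoms. Call a state *clean* if each of rows $0,\dots,j-1$ of $x$ has exactly one true atom, and the other rows have none. Put

$$\Delta=\kappa U\le\tfrac12,\qquad \chi=\prod_{l<j}x_{l,\theta_l},\qquad F=\Delta\big(\chi\beta^{r-1-j}+\beta^{r-j}U\big).$$

The function $F$ depends only on the counter and the atoms $x_{l,\theta_l}$, which are $k$ atoms in all. The dynamics and rewards are as follows.

- In a clean state with $j<r-1$, action $a$ sets $x_{j,a}$ to true and increments $j$. The reward is 0.
- In a clean state with $j=r-1$, action $a$ resets $j$ and $x$ to zero. The reward is $\Delta$ if $\chi=1$ and $a=\theta_{r-1}$, and 0 otherwise.
- In any other state, $j$ and $x$ stay fixed, and actions operate the lock $(i,y)$ with prize $\kappa\chi\beta^{r-1-j}$. Each step also pays $(1-\beta)\Delta\beta^{r-j}U$.

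The lock $(i,y)$ does not move in clean states. All rewards lie in $[0,1]$, and the transitions do not depend on $\theta$.

The clean states behave as a lock with prize $\Delta$, so $V^*=F$ on them. In the other states, the constant payment contributes $\Delta\beta^{r-j}U$. The lock contributes an amount within $\kappa$ of $\kappa\chi\beta^{r-1-j}U=\Delta\chi\beta^{r-1-j}$. Hence $\|V^*-F\|_\infty\le\kappa$, and the $k$ atoms determine $V^*$ up to a span of $\delta$.

Let $w_0$ be a clean state with $j=0$, so that $V^*(w_0)=\Delta U$. Compare each of these MDPs with the one in which both prizes are removed but the constant payments remain. For each pair $(w,a)$, the rewards differ for at most one password. In a clean state that password is determined by $x$ and $a$, and otherwise by $y$ and $a$.

Count executed actions as calls. Through step $t\ge0$, the planner makes at most $(t+2)(Q+1)$ calls. Until it meets a differing reward, its run is identical to its run on the MDP without prizes. For uniform $\theta$, it therefore meets one by step $t$ with probability at most $(t+2)(Q+1)/D^r$. Its trajectory stays clean, so it earns nothing before then. Its expected return is at most

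$$\Delta\,\frac{Q+1}{D^r}\sum_{t\ge0}\beta^t(t+2)\le\Delta\,\frac{2H^2(Q+1)}{D^r}\le\frac\Delta2 .$$

For some $\theta$, the expected loss is at least $\Delta U/2=\kappa U^2/2\ge H^2\delta/(16r^2)$. ∎

Now consider any planner whose number of calls is bounded by a fixed polynomial in the parameters of Theorem 7. Choose $r$ greater than the degree of that polynomial, fix $H$, $\delta$ and the accuracy parameters, and let $D$ grow. Both parts of Theorem 9 eventually apply. The terms $H\delta_\mu$ and $H^2\delta_\mu$ are thus necessary, up to a constant depending on the degree.

The lock also shows that two other features of the result are needed. Take $D=2$, $H=2r$ and $\delta=1/2$ in part (i), so that constant accuracy requires more than $2^r/4$ calls.

First, this lock has $r2^r$ states, so $\delta_\mu=0$ for $\mu=1/(r2^r)$. The number of calls must therefore be at least nearly linear in $1/\mu$.

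Second, $\mu$-clusters cannot be replaced by arbitrary large sets of states. The optimal values in these locks come from a list of at most $2r+1$ numbers that does not depend on $\theta$. Add one atom that switches to an absorbing mode, and $\log_2(4r)$ atoms that select, in that mode, a constant reward realizing a listed value. Arrange that every listed value is selected. Then every level set of $V^*$ contains at least a fraction $1/(8r)$ of the states. The new states reveal nothing about the lock, so exponentially many calls are still required.

## 6 Concluding Remarks

We have shown that an agent can benefit from an abstraction without identifying it. Given a simulator and an efficiently presented group with few orbits, it is enough that a noticeable fraction of the group approximately preserves value. The planner then matches the classical bounds for a given partition, and polynomially many calls cannot do substantially better.

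The result has limitations. The polynomial has high degree, and we have not tried to make the method practical. The simulator must accept all states, and the span is measured over all states, including unreachable ones. The group must be supplied, although for propositional and multi-valued domains there is an obvious choice. The planner also does not compute $\delta_\mu$, so it does not certify the quality of its own policy.

Several questions remain. Theorem 6 makes no reference to MDPs and may be useful for other contractions in the maximum norm. It would be valuable to bring the dependence on $1/\mu$ close to the lower bound, perhaps by replacing the semidefinite program with a simpler test. Finally, Theorem 9 uses an abstraction that is far from Markov. We do not know whether the smaller loss of [2] is attainable at this level of generality when the unknown symmetries also preserve the dynamics.
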